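# Locating facilities against an edge interdictor

Claude

*Autonomous unpublished manuscript*

**Abstract**
A locator places $p$ facilities in an undirected network. An interdictor then removes edges within a budget $r$, so as to disconnect as many customers as possible from all facilities. Fröhlich and Ruzika (TOP, 2022) solved the interdictor's problem on trees and left the locator's problem open. For trees with unit interdiction costs and arbitrary customer weights, we give a polynomial-time approximation scheme that respects $p$ and $r$ exactly. The problem on trees is NP-complete even with unit weights, and it has no efficient scheme unless FPT = W[1]. For general networks with arbitrary costs, we reduce the locator's problem to the interdictor's. In polynomial time, we find $p$ facilities that lose at most $1+\varepsilon$ times the optimum for budget $r$, against an interdictor whose budget is smaller by a factor of $\mathcal O(\varepsilon^{-3}\log n)$. On graphs excluding a fixed minor, a randomized algorithm achieves the factor $\mathcal O(\varepsilon^{-4})$. Unless P = NP, general networks require the budget to be reduced by at least a constant factor.

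**Keywords** Network interdiction · Network location · Bilevel optimization · Approximation schemes · Trees

**Mathematics Subject Classification** 90C27 · 90B80 · 90C39 · 68W25

## 1 Introduction

Classical location models assume that the network stays as it was when the facilities were built. Interdiction models drop this assumption and let an opponent destroy part of it (see Smith and Song 2020). They mostly take the opponent's view. A planner needs the answer to the next question: where should the facilities go if the worst attack is to be expected?

We study this question for the reachability objective of Fröhlich and Ruzika (2022). A *locator* chooses $p$ nodes as facilities, and an *interdictor* removes $r$ edges. The locator loses every customer that no longer reaches a facility. Fröhlich and Ruzika compute an optimal attack on given facilities in a tree, and they name the locator's problem and more general graphs as subjects for further research. For the closely related covering objective on general graphs, the locator's problem is $\Sigma_2^p$-complete (Fröhlich and Ruzika 2021). Later work treats median interdiction on trees (Leiß et al. 2023) and covering under edge downgrades (Baldomero-Naranjo et al. 2025). We know of no approximation guarantee for the locator's reachability problem, even on trees.

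Three lines of work come close. *Detection sets* (Kleinberg 2004; Feige and Mahdian 2006; Anand et al. 2025) meet every large node set with a small boundary, but their guarantees are absolute and not relative to an optimal placement. *Simultaneous source location* (Andreev et al. 2009) and *graph label selection* (Guillory and Bilmes 2009) bound the ratio between the weight and the boundary of every facility-free set. John et al. (2026) approximate the best ratio within $\tilde{\mathcal O}(\log^{1.5}n)$. These models have no interdiction budget, so minimum cuts suffice to evaluate a solution. With a budget, evaluation is the NP-hard unbalanced cut problem (Hayrapetyan et al. 2005). Finally, *knapsack interdiction* has a budget but no network. It is strongly NP-hard (Caprara et al. 2014) and admits an approximation scheme (Chen et al. 2022).

The contribution of this article has three parts.

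1. On trees with unit interdiction costs and arbitrary weights, the locator's problem has a polynomial-time approximation scheme (Theorem 1).
2. On general networks with arbitrary costs, locating reduces to interdicting. For fixed $\varepsilon$, the reduction keeps $p$, loses a factor $1+\varepsilon$ in the objective, and loses a constant factor in the interdiction budget (Theorem 2). The resulting polynomial-time algorithms lose a factor $\mathcal O(\log n)$ in the budget in general and, with randomization, a constant factor on graphs excluding a fixed minor (Corollary 1).
3. Both kinds of compromise are necessary. On trees, the problem is NP-complete and has no scheme running in time $f(\varepsilon)n^{\mathcal O(1)}$ unless FPT = W[1] (Theorem 3). On general graphs, no ratio $n^{1-\xi}$ with fixed $\xi>0$ is possible without reducing the budget by a constant factor, unless P = NP (Theorem 4).

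Section 2 states the problem. Sections 3 and 4 develop the algorithms for trees and for general networks. Section 5 proves the hardness results, and Sect. 6 concludes.

## 2 Definitions and problem setup

Let $G=(V,E)$ be an undirected graph with $n$ nodes, *weights* $w:V\to\mathbb N_0$ and *interdiction costs* $c:E\to\mathbb N$. We write $w(U)=\sum_{v\in U}w(v)$, and likewise for other node weights. For disjoint sets $A,A'$, let $c(A,A')$ be the cost of the edges between them. Put $d(U)=c(U,V\setminus U)$ and $d(v)=d(\{v\})$. We use the standard inequalities

$$d(A\cup N)+d(A\cap N)\le d(A)+d(N),\qquad d(A\setminus N)+d(N\setminus A)\le d(A)+d(N).\tag{1}$$

The largest weight that can be disconnected from a facility set $S$ with budget $r$ is the *loss*

$$F(S,r)=\max\{w(U)\mid U\subseteq V\setminus S,\ d(U)\le r\}.$$

**Problem 1** (Locator's problem)

Input: A network $(G,w,c)$ and positive integers $p$ and $r$

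Task: Find $S\subseteq V$ with $|S|\le p$ minimizing $F(S,r)$.

The optimal value is denoted by $\mathrm{OPT}$. The setting of Fröhlich and Ruzika (2022) is a tree with $w\equiv1$ and $c\equiv1$.

In Sects. 3 and 4, we fix an integer $k\ge100$ and put $\varepsilon=1/k$ and $L=kn$.

**Definition 1** A *threshold procedure for budget* $r'$ takes an instance with integer weights of at most $2L$. It either fails or returns a set $S$ with $|S|\le p$ and $F(S,r')\le(1+15\varepsilon)L$. It does not fail if $\mathrm{OPT}\le L$.

**Lemma 1** *For arbitrary weights, polynomially many calls of a threshold procedure yield a set $S$ with $|S|\le p$ and $F(S,r')\le(1+18\varepsilon)\mathrm{OPT}$.*

***Proof*** For $x=\frac12(1+\varepsilon)^i$, $i=0,1,\dots$, call the procedure with the weights $\lfloor L\min\{w(v)/x,2\}\rfloor$. It succeeds at the latest when $x\ge\mathrm{OPT}$. A set of new weight at most $(1+15\varepsilon)L$ contains no truncated node, so its original weight is at most $(1+16\varepsilon)x$. At the first success, either $x\le(1+\varepsilon)\mathrm{OPT}$, or $x=\frac12$ and the loss is zero. □

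## 3 Algorithmic approach for trees

In this section, $G$ is a tree, $c\equiv1$, $r\le n$, and all weights are at most $2L$. Put $K=2^k$ and $K'=(k+1)K$.

A direct dynamic program for the locator would record the interdictor's gain in a subtree for every budget, and could have exponentially many states. We replace the loss by tests that depend on a constant number of quantities. Until Sect. 3.3, fix a nonempty set $S$ and root the tree at a facility.

### 3.1 Decomposing the tree into blocks

Let $\chi(v)=1$ if the subtree of $v$ contains a facility, and $\chi(v)=0$ otherwise. Put $\gamma(v)=0$ for $v\in S$, and

$$\gamma(v)=\sum_{u\text{ child of }v}\chi(u)-\chi(v)\ \ge 0\qquad\text{for }v\notin S.$$

A node $v\notin S$ with $\gamma(v)=0$ is called *free*.

**Definition 2** Let $U\subseteq V\setminus S$. A *head* of $U$ is a node of $U$ whose parent is not in $U$. The *price* of $U$ is

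$$\mathsf{pr}(U)=\sum_{v\in U}\gamma(v)+\sum_{v\text{ head of }U}(1+\chi(v)).$$

The set $U$ is *closed* if it contains all free children of its nodes.

**Lemma 2** *It holds that $F(S,r)=\max\{w(U)\mid U\subseteq V\setminus S,\ \mathsf{pr}(U)\le r\}$. Among the maximizers of least price there is a closed one.*

***Proof*** By telescoping, $\mathsf{pr}(U)$ is the number of heads plus the number of nodes $u\notin U$ that have $\chi(u)=1$ and a parent in $U$. Hence $\mathsf{pr}(U)\le d(U)$. Equality holds for closed sets, since nodes with $\chi=0$ are free. Adding a free child to $U$ does not raise the price, and both claims follow. □

The *keys* of a closed set are its heads and its nodes with $\gamma>0$. The *cone* of $v$ consists of $v$ and all nodes reached from $v$ by descending through free nodes only. A closed set is the disjoint union of the cones of its keys. Let $W(v)$ be the weight of the cone of $v$, rounded down to a multiple of $\varepsilon L/(kK)$, and define

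$$F_{\rm key}=\max\Big\{\sum_{v\text{ key of }U}W(v)\ \Big|\ U\text{ closed},\ \mathsf{pr}(U)\le r\Big\}.$$

This value accounts for attacks with few keys. For the other attacks, we cut the tree by shifting in the manner of Baker (1994). Let $\Gamma(v)$ be the sum of $\gamma$ over the path from the root to $v$, including $v$.

**Definition 3** Let $j\in\{0,\dots,k-1\}$. A node $v$ is a *$j$-anchor* if $v\in S$ or the interval $(\Gamma(v)-\gamma(v),\Gamma(v)]$ contains an integer congruent to $j$ modulo $k$. The components left after deleting all $j$-anchors are the *twigs*. A *block* consists of an anchor and all twigs whose top node is a child of it.

For each $j$, the blocks partition $V$.

**Lemma 3** *Every twig has price at most $K$.*

***Proof*** Along a descending path in a twig, $\gamma$ sums to at most $k-1$. We claim that if all such paths starting at $v$ have sum at most $t$, then $\gamma$ sums to at most $2^t-1$ over $v$ and its descendants in the twig. At most $\gamma(v)+1$ children of $v$ have $\chi=1$, and $\gamma$ vanishes in the subtrees of the others. By induction, the total is at most $\gamma(v)+(\gamma(v)+1)(2^{t-\gamma(v)}-1)\le2^t-1$. The price is thus at most $2^{k-1}+1$. □

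Let $\mathsf{pr}_j(U)=\sum_B\mathsf{pr}(U\cap B)$, summed over the blocks for $j$. It exceeds $\mathsf{pr}(U)$ by twice the number of $j$-anchors in $U$ whose parent is in $U$. Put

$$F_j=\max\{w(U)\mid U\subseteq V\setminus S,\ \mathsf{pr}_j(U)\le r\}.$$

Exceeding the budget by a single edge can change the loss arbitrarily. The next lemma shows that the surcharge can be recovered in full.

**Lemma 4** *The values $F_{\rm key}$ and $F_j$ are at most $F(S,r)$, and*

$$F(S,r)\le\max\Big\{F_{\rm key}+\varepsilon L,\ \max_j\frac{F_j}{1-6\varepsilon}\Big\}.$$

***Proof*** The first claim follows from Lemma 2. Let $U$ be a closed maximizer of least price. If it has at most $kK$ keys, then $w(U)\le F_{\rm key}+\varepsilon L$.

Otherwise, give each $v\in U$ the *charge* $\min\{k,\gamma(v)\}$, plus one if $v$ is a head. The total charge $C$ exceeds $kK$. A node $v\in U$ is a $j$-anchor for exactly $\min\{k,\gamma(v)\}$ values of $j$. We may therefore fix $j$ with $\mathsf{pr}_j(U)\le r+2C/k$.

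We select disjoint *parts* of $U$. Consider a block $B$ with anchor $a$. If $a\in U$ and the other nodes of $U\cap B$ have total charge at most $k$, then $U\cap B$ is one part. In all other cases, $U\cap t$ is a part for every twig $t$ of $B$. The parts have three properties.

- They carry charge at least $C/2$, since an anchor has charge at most $k+1$.
- Removing any collection of parts lowers $\mathsf{pr}_j$ by at least their charge, since no new head arises within a block.
- Each part has charge at most $K$. For the first kind, the charge is at most $2k+1$. For the second kind, it is at most the contribution of $U\cap t$ to $\mathsf{pr}(U)$. If this exceeded $K$, then $U\cup t$ would be a cheaper maximizer by Lemma 3.

Remove parts of positive charge in order of increasing weight per charge, until the removed charge is at least $2C/k$. It is then at most $2C/k+K\le3C/k$. The removed weight is at most $\frac{3C/k}{C/2}w(U)=6\varepsilon w(U)$, and the remaining set is feasible for $F_j$. □

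### 3.2 Describing the blocks by few numbers

A *profile* is a nondecreasing function $\varphi:\{0,\dots,r\}\to\mathbb N_0$. For a *slope* $\lambda\ge0$, put $\varphi^*(\lambda)=\max_b(\varphi(b)-\lambda b)$. For a family $(\varphi_i)_{i\in J}$ of profiles, define

$$\varphi_J(b)=\max\Big\{\sum_{i\in J}\varphi_i(b_i)\ \Big|\ \sum_{i\in J}b_i\le b\Big\},\qquad D_J(\lambda,b)=\lambda b+\sum_{i\in J}\varphi_i^*(\lambda).$$

Then $\varphi_J(b)\le D_J(\lambda,b)$. Let $\hat\varphi_J(b)$ be the same maximum with real $b_i$ and with each profile replaced by its concave envelope. It is attained by packing the rising segments of the envelopes greedily by slope, and at most one segment is packed fractionally. Dropping this segment shows that

$$\hat\varphi_J(b)\le\varphi_J(b)+\max_i\varphi_i(r).\tag{2}$$

Suppose that all $\varphi_i$ are constant from $K$ on and that $b>K'$. Then a fractional segment has length at most $K$, and it is preceded by segments of total length at least $kK$ that are at least as steep. In this case,

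$$\hat\varphi_J(b)\le(1+\varepsilon)\varphi_J(b).\tag{3}$$

The next lemma is a version of the idea of guessing critical items (Chen et al. 2022) that serves many subfamilies at once.

**Lemma 5** *Let $(\varphi_i)_{i\in I}$ be profiles, $H>0$ and $q\in\mathbb N$. There is a set $\Lambda$ of at most $q+1$ slopes, each zero or the slope of an envelope segment, such that*

$$\min_{\lambda\in\Lambda}D_J(\lambda,b)\le\hat\varphi_J(b)+H/q$$

*for all $J\subseteq I$ and $b$ with $\hat\varphi_J(b)+\sum_{i\in I\setminus J}\varphi_i(r)\le H$.*

***Proof*** Sort the rising segments of all envelopes by nonincreasing slope. For $t=1,\dots,q+1$, let $\lambda_t$ be the slope at which the accumulated rise first reaches $tH/q$, or zero if it never does. These slopes form $\Lambda$.

Given $J$ and $b$, let $\mu$ be the slope of the first segment of $J$ that is not fully packed, or zero if there is none. The segments of $I$ steeper than $\mu$ have total rise $R\le H$. Choose $t$ with $(t-1)H/q\le R<tH/q$. Then $\lambda_t\le\mu$, and the segments with slope in $(\lambda_t,\mu]$ have total rise at most $H/q$.

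Now $\varphi_i^*(\lambda_t)$ equals $\varphi_i(0)$ plus the sum of $\max\{0,\text{rise}-\lambda_t\cdot\text{length}\}$ over the segments of $\varphi_i$. The packed portions, the constants $\varphi_i(0)$ and the term $\lambda_tb$ add up to $\hat\varphi_J(b)$, because the packed length is $b$ whenever $\lambda_t>0$. The unpacked portions contribute at most $H/q$. □

Fix $j$. For a twig $t$, let $\varphi_t^0(b)$ be the largest weight of a subset of $t$ with price at most $b$. Define $\varphi_t^1(b)$ in the same way, but waive the head term of the top node of $t$. Both profiles are constant from $K$ on. For a block $B$ and $x\in\{0,1\}$, let $\varphi_B^x$ and $D_B^x$ be the functions $\varphi_J$ and $D_J$ of the family $(\varphi_t^x)_{t\subseteq B}$. If $a$ is the anchor of $B$, the largest weight available in $B$ at price $b$ is

$$\pi_B(b)=\max\{\varphi_B^0(b),\ w(a)+\varphi_B^1(b-\gamma(a)-2)\}.\tag{4}$$

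The second term is present only if $a\notin S$ and $b\ge\gamma(a)+2$. The value $F_j$ is the maximum of $\sum_B\pi_B(b_B)$ subject to $\sum_Bb_B\le r$.

Take a slope set $\Lambda$ common to all blocks, and a slope set $\Lambda_B$ for each block. For arguments $b>K'$ only, replace

$$\varphi_B^0(b)\ \text{ by }\ \Big\lfloor\min_{\lambda\in\Lambda}D_B^0(\lambda,b)\Big\rfloor\qquad\text{and}\qquad\varphi_B^1(b)\ \text{ by }\ \Big\lfloor\min_{\lambda\in\Lambda_B}D_B^1(\lambda,b)\Big\rfloor.$$

Then (4) defines a profile $\tilde\pi_B\ge\pi_B$. Using these profiles gives a value $\tilde F_j\ge F_j$.

**Lemma 6** *If $F(S,r)\le L$, there are sets $\Lambda$ and $\Lambda_B$ of at most $4kK+1$ slopes each such that $\tilde F_j\le(1+3\varepsilon)L$.*

***Proof*** We may assume $r>K'$. Apply Lemma 5 with $q=4kK$. Obtain $\Lambda$ from all profiles $\varphi_t^0$ with $H=4KL$. Obtain $\Lambda_B$ from the profiles $\varphi_t^1$ of $B$ with $H=w(B)$, or put $\Lambda_B=\{0\}$ if $w(B)=0$.

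Consider budgets attaining $\tilde F_j$, and let $Q$ be the set of blocks that use the second term of (4). Their anchors satisfy $\sum(\gamma(a)+2)\le r$. We claim that

$$\sum_{B\in Q}w(B)\le3KL.\tag{5}$$

Take these anchors together with those of their twigs whose top node has $\chi=0$. This set has price at most $r$, and hence weight at most $L$. There are at most $\sum(\gamma(a)+1)\le r$ other twigs in $Q$. By Lemma 3, any $\lfloor r/K\rfloor\ge r/(2K)$ of them have price at most $r$. They thus split into at most $2K$ groups of weight at most $L$, which proves (5).

By Lemma 5 and (3), a block $B\in Q$ contributes at most $(1+\varepsilon)\pi_B(b_B)+w(B)/q$. By (5), the additive errors sum to at most $\varepsilon L$.

Let $J$ be the set of twigs of the other blocks, with the profiles $\varphi_t^0$, and let $b$ be the total budget of these blocks. If $b\le K'$, they contribute at most $\varphi_J(b)$. Otherwise, they contribute at most $\min_{\lambda\in\Lambda}D_J(\lambda,b)$. By (3), we have $\hat\varphi_J(b)\le2L$, so (5) allows us to apply Lemma 5. The contribution is at most $(1+\varepsilon)\varphi_J(b)+\varepsilon L$. Altogether, $\tilde F_j\le(1+\varepsilon)F_j+2\varepsilon L$. □

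It remains to test $\tilde F_j$ without storing all blocks. Put $\sigma_B=\min\{\tilde\pi_B,\varepsilon L\}$. A *selection* $Q$ consists of at most $2k$ distinct blocks, with budgets $b_B$ of total $b_Q\le r$. For a further slope set $\Lambda'$, define

$$\beta(Q)=\min_{\lambda\in\Lambda'}\Big[\lambda(r-b_Q)+\sum_B\sigma_B^*(\lambda)+\sum_{B\in Q}\big\langle\tilde\pi_B(b_B)-\sigma_B^*(\lambda)\big\rangle\Big],\tag{6}$$

where $\langle\cdot\rangle$ rounds up to a multiple of $\varepsilon^2L$. We say that *test $j$ is passed* if $\beta(Q)\le(1+7\varepsilon)L$ for every selection $Q$.

**Lemma 7** *If test $j$ is passed, then $\tilde F_j\le(1+7\varepsilon)L$. If $\tilde F_j\le(1+3\varepsilon)L$, then test $j$ is passed for some set $\Lambda'$ of at most $4k+1$ slopes.*

***Proof*** Take budgets attaining $\tilde F_j$. Let $Q$ consist of the $2k$ blocks with the largest contributions, or of all blocks if there are fewer. Then

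$$\beta(Q)\ge\sum_{B\in Q}\tilde\pi_B(b_B)+\sum_{B\notin Q}\sigma_B(b_B).$$

If the test is passed, no block outside $Q$ contributes more than $\varepsilon L$, as otherwise $\beta(Q)>2L$. The right-hand side therefore equals $\tilde F_j$.

For the second claim, obtain $\Lambda'$ from Lemma 5 for the profiles $\sigma_B$, with $H=4L$ and $q=4k$. Let $Q$ be a selection and $J$ the set of the other blocks. By (2), $\hat\sigma_J(r-b_Q)\le\sigma_J(r-b_Q)+\varepsilon L\le2L$. Moreover, $\sum_{B\in Q}\sigma_B(r)\le2L$. So the lemma applies, with error $\varepsilon L$. Rounding adds at most $2\varepsilon L$. Hence

$$\beta(Q)\le\sum_{B\in Q}\tilde\pi_B(b_B)+\sigma_J(r-b_Q)+4\varepsilon L\le\tilde F_j+4\varepsilon L.\qquad\square$$

### 3.3 Dynamic program for Problem 1

**Theorem 1** *On trees with unit interdiction costs and arbitrary weights, Problem 1 admits a polynomial-time approximation scheme.*

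***Proof*** Call $S$ *certified* if, for some root in $S$ and some slope sets of the sizes above, $F_{\rm key}\le L$ and all $k$ tests are passed. We admit as slopes the fractions with numerator at most $2nL$ and denominator at most $r$. These include all slopes used in Lemmas 6 and 7.

By Lemmas 4, 6 and 7, every nonempty set with loss at most $L$ is certified. By Lemmas 4 and 7, every certified set has loss at most $(1+7\varepsilon)L/(1-6\varepsilon)\le(1+15\varepsilon)L$. By Lemma 1, it thus suffices to find a smallest certified set.

Enumerate the root and, for each $j$, the sets $\Lambda$ and $\Lambda'$. Process the tree bottom-up, attaching the children of a node $v$ one at a time. The *state* of a partial solution consists of the following data.

1. **Guesses for $v$.** These are whether $v\in S$, the value $\gamma(v)$, the residue of $\Gamma(v)$ modulo $k$, and the set $\Lambda_B$ for each $j$ that makes $v$ an anchor. We also store the number of attached children with $\chi=1$.
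2. **Data for $F_{\rm key}$.** We store the current weight of the cone of $v$. For each of the cases $v\in U$ and $v\notin U$, and each total of $W$ over the keys below $v$, we store the least price paid below $v$ by a closed set $U$. Totals above $L$ are identified.
3. **For each $j$, the unfinished block.** If $v$ is not an anchor, we store the largest weight obtainable below $v$ in its twig, for each price up to $K$ and each of the cases $v\in U$ and $v\notin U$. If $v$ is an anchor, we store the values $\varphi_B^x(b)$ for $b\le K'$ and the sums $\sum_t(\varphi_t^x)^*(\lambda)$ for the relevant slopes, over the twigs attached so far.
4. **For each $j$, the finished blocks.** We store the sums $\sum_B\sigma_B^*(\lambda)$ for $\lambda\in\Lambda'$. A selection determines a vector indexed by $\Lambda'$, namely the last sum in (6). For each cardinality and each vector, we store the least $b_Q$ of a selection among the finished blocks.

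The guess of $\gamma(v)$ is checked after the last child has been attached. The residues are checked along each edge, and the root must be a facility with residue zero.

Attaching a child $u$ requires only the two states. The memberships of $u$ and $v$ in $U$ determine whether closedness is respected and whether $u$ is a head or a key. The tables are then combined by convolution, and the sums are added. If $u$ is a $j$-anchor, its block is finished, and item 3 determines $\tilde\pi_B$ and $\sigma_B$. We discard the state if $\tilde\pi_B(r)>2L$, since test $j$ would fail. Consequently, only $k^{\mathcal O(k)}$ vectors occur in item 4.

For a fixed vector, (6) is largest when $b_Q$ is least. The final state therefore decides whether $S$ is certified by the chosen slopes. For each state, we keep a partial solution with the fewest facilities. A state has $k^{\mathcal O(k)}$ entries, each taking a number of values polynomial in $n$ and $k$. The running time is $n^{k^{\mathcal O(k)}}$. □

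***Remark 1*** Keeping a cheapest partial solution instead extends Theorem 1 to arbitrary nonnegative opening costs with a total opening budget.

## 4 Algorithmic approach for general networks

We now allow any graph and any interdiction costs. Since the loss is hard to evaluate, we access it through an algorithm for the interdictor.

**Definition 4** An *$\alpha$-oracle* for $(G,c)$ receives integer weights of at most $2L$, a set $S$ and a budget $b$. It returns $U\subseteq V\setminus S$ with $d(U)\le b$ and $w(U)\ge F(S,b/\alpha)/(1+\varepsilon)$.

We first treat an interdictor who pays a linear penalty for removed edges instead of obeying a budget. This does not model Problem 1 directly: a very heavy region whose boundary just exceeds $r$ is safe under the budget, but attractive under the penalty. We therefore use the oracle to construct smaller weights $z\le w$ for which the linear model is valid.

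### 4.1 Locating against a linear penalty

**Lemma 8** *Let $\lambda=3k^2$. Given rational weights $z\ge0$ and rational edge costs, one can compute in polynomial time a set $S$ with $|S|\le p$ that has the following property. If some $S^*$ with $|S^*|\le p$ satisfies $z(N)\le1+d(N)$ for all $N\subseteq V\setminus S^*$, then*

$$z(N)\le1+5\varepsilon+\lambda d(N)\qquad\text{for all }N\subseteq V\setminus S.$$

The proof combines a contraction known from cut clustering (Flake et al. 2004) with reverse deletion as used in source location (cf. Arata et al. 2002).

***Proof*** Put $h(N)=z(N)-\lambda d(N)$ and $g(S)=\max_{N\subseteq V\setminus S}h(N)\ge0$. One minimum cut computation evaluates $g$.

*Step 1: Contraction.* Let $A$ minimize $z+\lambda d$ among the sets containing a node $v$. By (1) and the minimality of $A$,

$$\begin{aligned}h(N\setminus A)-h(N)&\ge-z(A\cap N)+\lambda\big(d(A\setminus N)-d(A)\big)\ge0&&\text{if }v\notin N,\\ h(N\cup A)-h(N)&\ge z(A\setminus N)+\lambda\big(d(A\cap N)-d(A)\big)\ge0&&\text{if }v\in N.\end{aligned}$$

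Thus contracting $A$ into $v$ preserves $g(S)$ for every $S$ with $S\cap A\subseteq\{v\}$. The hypothesis passes to the image of $S^*$. After fewer than $n$ contractions, we may assume that

$$z(v)+\lambda d(v)\le z(A)+\lambda d(A)\qquad\text{whenever }v\in A.\tag{7}$$

*Step 2: The algorithm.* Put $\kappa(v)=z(v)+d(v)$. Applying the hypothesis to $N\setminus S^*$ gives

$$z(N)\le1+d(N)+\kappa(N\cap S^*)\qquad\text{for all }N\subseteq V.\tag{8}$$

Number the nodes by nonincreasing $\kappa$, and let $V_i=\{v_1,\dots,v_i\}$. Call $v$ *dense* if $z(v)\ge(k+1)d(v)$, and *sparse* otherwise. Let $Y_i$ be the set of dense nodes in $V_i$.

For each $i\ge0$, construct a set $S_i$ from $V_i$ as follows. Scan the sparse nodes by decreasing index, and delete a node whenever this leaves $g$ equal to $g(V_i)$.

If all sets $S_i$ have at most $p$ nodes, return the last one, for which $g=0$. Otherwise, let $i$ be the first index with $|S_i|>p$, and return $S_{i-1}$. We must show that $g(V_{i-1})\le1+5\varepsilon$. This is clear if $\theta:=\kappa(v_i)$ is zero, so assume $\theta>0$. Put

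$$R=S_i\setminus Y_i,\qquad O=S^*\setminus Y_{i-1},\qquad M=Y_{i-1}\setminus S^*.$$

*Step 3: Few sparse nodes survive.* We claim that

$$\kappa(R\setminus V_{j-1})\le\varepsilon\big(1+\kappa(O\setminus V_{j-1})\big)\qquad\text{for }j=1,\dots,i.\tag{9}$$

Assume that $R'=R\setminus V_{j-1}$ is nonempty, and put $g_0=g(V_i)$. Since $s\in R'$ was not deleted, there is a set $U_s$ with

$$h(U_s)>g_0,\qquad U_s\cap S_i=\{s\},\qquad U_s\cap V_{j-1}=\emptyset.$$

Let $N_t$ be the set of nodes lying in at least $t$ of these sets, and let $X_s=U_s\setminus N_2$. Then $s\in X_s$ and $\sum_sz(U_s)=\sum_{t\ge1}z(N_t)$. Furthermore,

$$\sum_{t\ge1}d(N_t)\le\sum_sd(U_s),\qquad\sum_sd(X_s)+\sum_{t\ge3}d(N_t)\le\sum_sd(U_s).\tag{10}$$

To see this, consider an edge, and let $I$ and $I'$ index the sets $U_s$ that contain its two ends. We may assume $I\ne I'$. The edge is counted $|I\triangle I'|$ times on the right. In the first inequality, it is counted $\big||I|-|I'|\big|$ times on the left. The same number bounds its count in the second, unless $|I|=|I'|=1$. In that case it is counted twice on both sides.

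For $t\ge2$, the set $N_t$ avoids $S_i$, so $h(N_t)\le g_0$. It is empty for $t>|R'|$. The first inequality in (10) now gives $h(N_1)>0$, that is, $d(N_1)<z(N_1)/\lambda$. The second gives $\lambda\sum_sd(X_s)\le z(N_1)+z(N_2)$. Since $z(N_2)=z(N_1)-\sum_sz(X_s)$, it follows from (7) that

$$\lambda\sum_{s\in R'}d(s)\le\sum_{s\in R'}\big(z(X_s)+\lambda d(X_s)\big)\le2z(N_1).$$

The set $N_1$ avoids $Y_i$ and $V_{j-1}$, so (8) yields $(1-1/\lambda)z(N_1)\le1+\kappa(O\setminus V_{j-1})$. Sparse nodes satisfy $\kappa(s)\le(k+2)d(s)$. As $2(k+2)/(\lambda-1)\le\varepsilon$, claim (9) follows.

Multiply (9) by $1/\kappa(v_j)-1/\kappa(v_{j-1})\ge0$, reading $1/\kappa(v_0)$ as zero, and sum over $j$. This gives

$$|R|\le\varepsilon(1/\theta+|O|).\tag{11}$$

*Step 4: The loss.* We have $|Y_{i-1}|+|R|\ge|S_i|-1\ge|S^*|$, and hence $|M|+|R|\ge|O|$. Put $m=\sum_{v\in M}(z(v)-d(v))$. Since $M$ avoids $S^*$, we have $m\le1$. Dense nodes satisfy $\kappa(v)\le(1+2\varepsilon)(z(v)-d(v))$, so (11) implies

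$$(1-\varepsilon)\theta|O|\le\theta|M|+\varepsilon\le(1+2\varepsilon)m+\varepsilon.$$

Let $N$ avoid $V_{i-1}$. Then $\kappa(N\cap S^*)\le\theta|O|$. Applying (8) to $N\cup M$ gives

$$h(N)\le z(N)-d(N)\le1-m+\frac{(1+2\varepsilon)m+\varepsilon}{1-\varepsilon}\le\frac{1+3\varepsilon}{1-\varepsilon}\le1+5\varepsilon.\qquad\square$$

### 4.2 Generating the weights

We construct a threshold procedure. Divide the weights by $L$ and the costs by $r$, so that both the threshold and the budget equal $1$.

**Definition 5** A *record* consists of weights $0\le z\le w$ and a family $\mathcal P$ of disjoint node sets, such that $z$ vanishes outside their union and $z(P)\le2$ for all $P\in\mathcal P$. It is *trimmed* if every $P\in\mathcal P$ maximizes $z-4kd$ among its own subsets.

Trimming is familiar from expander decompositions (cf. Saranurak and Wang 2019). Here it turns a guarantee for cuts within the budget into a guarantee for all cuts.

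**Lemma 9** *If $F(S^*,1)\le1$ and $(z,\mathcal P)$ is a trimmed record, then $(1-\varepsilon)z(N)\le1+8d(N)$ for all $N\subseteq V\setminus S^*$.*

***Proof*** Let $Z$ maximize $w-2d$ among the subsets of $V\setminus S^*$ with $d\le1$. Then $w(Z)\le1$, and comparison with the empty set gives $d(Z)\le\frac12$. Let $A\subseteq V\setminus S^*$. If $d(A)\le\frac12$, comparison with $Z\cup A$ gives $w(A\setminus Z)\le2d(A)$. If $d(A)>\frac12$, then $4d(A)>2$. In both cases,

$$\min\{2,w(A\setminus Z)\}\le4d(A).$$

Now take $A=N\cap P$ with $P\in\mathcal P$. Since the record is trimmed,

$$z(A)\ge4k\big(d(P)-d(P\setminus A)\big)=4k\big(d(A)-2c(A,P\setminus A)\big).$$

Hence $z(A\setminus Z)\le4d(A)\le8c(A,P\setminus A)+\varepsilon z(A)$. The edges counted here leave $N$, and they are distinct for distinct $P$. Summing over $P$ yields $z(N\setminus Z)\le8d(N)+\varepsilon z(N)$. Finally, $z(N\cap Z)\le1$. □

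**Algorithm 1:** Threshold procedure for general networks

1. Set $z=0$ and $\mathcal P=\emptyset$.
2. Compute $S$ by Lemma 8 for the weights $(1-\varepsilon)z$ and the costs $8c$.
3. Call the oracle with $w$, $S$ and $b=\varepsilon^3/24$, obtaining $U$.
4. If $w(U)<1+9\varepsilon$, return $S$. Otherwise, if $z(U)>1+8\varepsilon$, fail.
5. Raise $z$ on $U$ node by node, keeping $z\le w$, until $z(U)=1+9\varepsilon$. Replace each $P\in\mathcal P$ by $P\setminus U$, and add $U$ to $\mathcal P$.
6. Replace each $P\in\mathcal P$ by a subset maximizing $z-4kd$. Set $z$ to zero on the removed nodes, and go to step 2.

**Theorem 2** *Consider any network with an $\alpha$-oracle. With running time and number of oracle calls polynomial in the input size and $1/\varepsilon$, one can find a set $S$ with $|S|\le p$ and*

$$F\Big(S,\frac{\varepsilon^3r}{24\alpha}\Big)\le(1+18\varepsilon)\mathrm{OPT}.$$

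***Proof*** By Lemma 1, it suffices to verify Algorithm 1. A returned set satisfies $F(S,b/\alpha)\le(1+\varepsilon)(1+9\varepsilon)\le1+15\varepsilon$.

At step 2, $(z,\mathcal P)$ is always a trimmed record. If $\mathrm{OPT}\le1$, Lemma 9 supplies the hypothesis of Lemma 8. Then

$$(1-\varepsilon)z(U)\le1+5\varepsilon+24k^2b=1+6\varepsilon.$$

Thus $z(U)\le1+8\varepsilon$, and the algorithm does not fail.

For termination, consider the potential $\sum_{P\in\mathcal P}(z(P)-4kd(P))$. Step 5 raises $z(V)$ by at least $\varepsilon$. Since the sets $P$ are disjoint, it raises $\sum_Pd(P)$ by at most $2d(U)\le2b$. The potential thus grows by at least $\varepsilon-8kb\ge\varepsilon/2$, and step 6 does not lower it. It starts at zero and never exceeds $2n$, so there are at most $4kn+1$ rounds. All values of $z$ are multiples of $1/L$, and step 6 consists of minimum cut computations. □

**Corollary 1** *For every $\varepsilon\in(0,1)$ and arbitrary weights and costs, one can find in polynomial time a set $S$ with $|S|\le p$ and $F(S,r/\rho)\le(1+\varepsilon)\mathrm{OPT}$, where*

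(i) *$\rho=\mathcal O(\varepsilon^{-3}\log n)$ on all graphs;*

(ii) *$\rho=\mathcal O(\varepsilon^{-4})$ on graphs excluding a fixed minor, by a randomized algorithm that succeeds with high probability.*

***Proof*** We provide the oracles. The claims then follow from Theorem 2 after rescaling $\varepsilon$.

(i) Räcke (2008) computes in polynomial time a distribution on polynomially many capacitated trees $T$ with leaf set $V$, such that for all $U\subseteq V$

$$d(U)\le d_T(U)\qquad\text{and}\qquad\mathbb E\,d_T(U)\le\mathcal O(\log n)\,d(U).$$

Here $d_T(U)$ is the least capacity separating $U$ from $V\setminus U$ in $T$. For each tree and each weight value, the usual knapsack recursion finds a set $U\subseteq V\setminus S$ of that weight minimizing $d_T$. Returning the heaviest of these sets with $d(U)\le b$ is an $\mathcal O(\log n)$-oracle (cf. Dinitz et al. 2022).

(ii) For graphs excluding a fixed minor, Bansal et al. (2014; Theorem 2.1(I) and Sect. 2.3 of the arXiv version) give a constant $D$ and a randomized polynomial-time algorithm with the following guarantee. Given node weights $\mu,\eta\ge0$ and $0<x\le\mu(V)/2$, it finds a set $A$ with $\eta(A)>0$, $\mu(A)\le3x/2$ and

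$$d(A)/\eta(A)\le D\min\{d(X)/\eta(X)\mid\eta(X)>0,\ \mu(X)\le x\}.$$

Put $\alpha=5D/\varepsilon$, and guess the value $x=F(S,b/\alpha)$, attained by a set $X$. We may assume $x>0$. Let $\mu$ equal $w$ outside $S$, and let it equal $2x$ on each node of $S$ and on one added isolated node. Call the algorithm repeatedly, with $\eta$ equal to $w$ on the nodes of $V\setminus S$ not yet collected and zero elsewhere. Stop when the union $U$ of the returned sets has weight at least $x/(1+\varepsilon)$.

The returned sets avoid $S$, and $w(U)\le5x/2$. Before each call, $\eta(X)\ge\varepsilon x/2$. Hence $d(U)\le D\cdot\frac{2d(X)}{\varepsilon x}\cdot\frac{5x}{2}\le b$. Over all guesses, return the heaviest feasible set. □

## 5 Hardness results

The first reduction uses *Sidon sets*, in which the sum of two members, equal or not, determines those members. Such sets of $t$ positive integers of size $\mathcal O(t^2)$ can be constructed in polynomial time (Erdős and Turán 1941). Caprara et al. (2014) used them to prove strong NP-hardness of knapsack interdiction. We need a reduction in which the profits depend only on a parameter.

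**Theorem 3** *On trees with unit weights and unit costs, the decision version of Problem 1 is NP-complete. Unless FPT = W[1], there is no $(1+\varepsilon)$-approximation running in time $f(\varepsilon)n^{\mathcal O(1)}$ for a computable function $f$.*

***Proof*** The loss of a given set is computable in polynomial time (Fröhlich and Ruzika 2022), so the problem is in NP.

We reduce from Multicolored Clique, which is NP-hard, and W[1]-hard in the number $\ell\ge2$ of colors (Fellows et al. 2009). We may assume that any two color classes are joined by an edge. Label the vertices with distinct members $\sigma(u)\le m$ of a Sidon set. Let $a_1,\dots,a_\ell\le A=\mathcal O(\ell^2)$ be another Sidon set.

*Items.* For each color $i$, there is a *type* $i$ with profit $20A+a_i$. For each pair of colors, there is a type $ij$ with profit $50A-a_i-a_j$. Put $P=90A$. A multiset of types with total profit $P$ has at most four members, so the terms $\pm a_i$ must cancel. It thus consists of two color types and one pair type, and by the Sidon property it is of the form $\{i,j,ij\}$.

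The *levels* of type $i$ are the labels of the vertices of color $i$. The levels of type $ij$ are the numbers $2m-\sigma(u)-\sigma(v)$, for the edges $uv$ between these colors. Put $\mu_t=\ell-1$ for color types $t$, and $\mu_t=1$ for pair types. With $x_t^{\min}$ the lowest level of type $t$, let

$$q=2m\tbinom\ell2-\sum_t\mu_tx_t^{\min}.$$

If a multicolored clique exists, its levels show that $q\ge0$, so we assume this. For consecutive levels $x<x'$ of type $t$, create $\mu_t(x'-x)$ items of level $x$. Create $q+1$ items of the highest level of each type. Let $N$ be $2m$ plus the number of items. An item of profit $\pi$ and level $x$ has *cost* $N\pi+x$. Put $r=NP+2m-1$.

Suppose that at most $q$ items are protected, and let $x_t$ be the lowest unprotected level of type $t$. Any profit above $P$ costs more than $r$. Profit $P$ is unaffordable exactly if

$$x_i+x_j+x_{ij}\ge2m\qquad\text{for all pairs }ij.$$

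Reaching the levels $x_t$ requires $\sum_t\mu_t(x_t-x_t^{\min})$ protected items, and this many suffice. Since $\sum_t\mu_tx_t=\sum_{ij}(x_i+x_j+x_{ij})$, the inequalities can be met with $q$ items exactly if they can all hold with equality. By the Sidon property, this means that the vertices labeled $x_1,\dots,x_\ell$ form a clique.

*The tree.* Join a root to one node per item, weighted by its profit. Attach leaves to each item until its degree equals its cost. The root and these leaves are *guards* of weight $P$. Let $p$ be $q$ plus the number of guards. Every guard has degree at most $r$, so a solution with loss below $P$ contains all guards. The other facilities protect items. Thus the optimum $\mathrm{OPT}_0$ is below $P$ exactly if the clique exists.

To obtain unit weights, attach $2r\,w(v)-1$ new leaves to each node $v$. Moving each facility on a new leaf to its neighbor shows that $\mathrm{OPT}\ge2r\,\mathrm{OPT}_0$. Conversely, an attack contains at most $r$ new leaves without their neighbors, so $\mathrm{OPT}\le2r\,\mathrm{OPT}_0+r$. Hence $\mathrm{OPT}\le2rP-r$ if the clique exists, and $\mathrm{OPT}\ge2rP$ otherwise. The tree has polynomial size, and the accuracy $\varepsilon=1/(2P)$, which depends only on $\ell$, separates the two cases. □

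**Theorem 4** *There is a constant $\delta>0$ such that the following holds for every $\xi>0$, unless P = NP. No polynomial-time algorithm always finds a set $S$ with $|S|\le p$ and $F(S,(1-\delta)r)\le n^{1-\xi}\,\mathrm{OPT}$, even for unit weights, unit costs and maximum degree six.*

***Proof*** For some $\delta>0$, it is NP-hard to distinguish whether the independence number of a cubic graph $H$ is at least $p$ or at most $(1-6\delta)p$ (Chlebík and Chlebíková 2006). Taking disjoint copies, we may assume $6\delta p\ge1$. Put $r=6p-1$. Add an $M\times M$ grid with $M>\max\{r,3|V(H)|\}$, and join each node of $H$ to three nodes of the top row, using each of these at most once.

Let $S$ be an independent set of size $p$ in $H$. The $6p$ edges leaving $S$ extend to edge-disjoint paths that run down distinct columns, since each neighbor of $S$ in $H$ has three grid edges of its own. After $r$ deletions, one of these paths survives. All intact rows are then reachable. One such row exists, so all intact columns are reachable too. Hence $\mathrm{OPT}\le r^2+|V(H)|$.

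Choose $M$ polynomially large such that $n^{1-\xi}(r^2+|V(H)|)<n-p$. In this case, the algorithm must return a set with $d(S)>(1-\delta)r$, since otherwise all of $V\setminus S$ can be cut off.

Now let the independence number be at most $(1-6\delta)p$, and let $|S|\le p$. If $S$ contains $s$ nodes of $H$, they span at least $s-(1-6\delta)p$ edges. Grid nodes have degree at most four, so

$$d(S)\le4p+2(1-6\delta)p\le(1-\delta)r.$$

Computing $d(S)$ for the returned set therefore distinguishes the two cases. □

## 6 Conclusion

On trees with unit interdiction costs, the locator's problem posed by Fröhlich and Ruzika (2022) is NP-complete and has an approximation scheme, but no efficient one unless FPT = W[1]. On general networks, it reduces to the interdictor's problem with the same number of facilities, at the price of a factor $1+\varepsilon$ in the loss and a factor $\mathcal O(\varepsilon^{-3})$ in the budget.

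The scheme for trees has an exponent of $(1/\varepsilon)^{\mathcal O(1/\varepsilon)}$ and is of theoretical interest only. It also relies on unit interdiction costs, and we do not know whether a scheme with an exact budget exists for trees with general costs. For general networks, it remains open how small the budget factor in Theorem 2 can be, and whether it must depend on $\varepsilon$.

## References

Anand A, Lee E, Li J, Saranurak T (2025) All-subsets important separators with applications to sample sets, balanced separators and vertex sparsifiers in directed graphs. arXiv:2504.20027

Andreev K, Garrod C, Golovin D, Maggs B, Meyerson A (2009) Simultaneous source location. ACM Trans Algorithms 6(1)

Arata K, Iwata S, Makino K, Fujishige S (2002) Locating sources to meet flow demands in undirected networks. J Algorithms 42:54–68

Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. J ACM 41:153–180

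Baldomero-Naranjo M, Kalcsics J, Rodríguez-Chía AM (2025) Edge downgrades in the maximal covering location problem. arXiv:2503.01350

Bansal N, Feige U, Krauthgamer R, Makarychev K, Nagarajan V, Naor J, Schwartz R (2014) Min-max graph partitioning and small set expansion. SIAM J Comput 43:872–904. arXiv:1110.4319

Caprara A, Carvalho M, Lodi A, Woeginger GJ (2014) A study on the computational complexity of the bilevel knapsack problem. SIAM J Optim 24:823–838

Chen L, Wu X, Zhang G (2022) Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106

Chlebík M, Chlebíková J (2006) Complexity of approximating bounded variants of optimization problems. Theor Comput Sci 354:320–338

Dinitz M, Srinivasan A, Tsepenekas L, Vullikanti A (2022) Fair disaster containment via graph-cut problems. In: Proceedings of AISTATS. arXiv:2106.05424

Erdős P, Turán P (1941) On a problem of Sidon in additive number theory, and on some related problems. J Lond Math Soc 16:212–215

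Feige U, Mahdian M (2006) Finding small balanced separators. In: Proceedings of STOC

Fellows MR, Hermelin D, Rosamond F, Vialette S (2009) On the parameterized complexity of multiple-interval graph problems. Theor Comput Sci 410:53–61

Flake GW, Tarjan RE, Tsioutsiouliklis K (2004) Graph clustering and minimum cut trees. Internet Math 1:385–408

Fröhlich N, Ruzika S (2021) On the hardness of covering-interdiction problems. Theor Comput Sci. https://doi.org/10.1016/j.tcs.2021.04.007

Fröhlich N, Ruzika S (2022) Interdicting facilities in tree networks. TOP 30:95–118

Guillory A, Bilmes J (2009) Label selection on graphs. In: Advances in Neural Information Processing Systems 22

Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. In: Proceedings of ESA

John J, Meierhans S, Probst Gutenberg M (2026) An approximation algorithm for graph label selection. In: Proceedings of ICML. arXiv:2605.18623

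Kleinberg J (2004) Detecting a network failure. Internet Math 1:37–55

Leiß L, Heller T, Schäfer LE, Streicher M, Ruzika S (2023) p-median location interdiction on trees. arXiv:2301.13723

Räcke H (2008) Optimal hierarchical decompositions for congestion minimization in networks. In: Proceedings of STOC

Saranurak T, Wang D (2019) Expander decomposition and pruning: faster, stronger, and simpler. In: Proceedings of SODA

Smith JC, Song Y (2020) A survey of network interdiction models and algorithms. Eur J Oper Res 283:797–811
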